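\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bV}{\overline{V}}
\newcommand{\umu}{\underline{\mu}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\title{A Short Finite-Time Analysis of the Online Primal-Dual Natural Actor-Critic Algorithm for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

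\begin{document}
\maketitle

\begin{abstract}
We revisit the online primal-dual natural actor-critic algorithm for a discounted Markov decision process with $N$ constraints. The main theorem of Zeng, Doan, and Romberg bounds its optimality gap and constraint violation by $\Ocal(N^2\log(K)/K^{1/6})$ after $K$ samples from one trajectory. We give a short, self-contained proof of the rate $\Ocal(N^2/K^{1/6})$ with the same step sizes. The main idea is to weight the state-action visits by the squared critic error. The weighted frequencies are almost stationary under one fixed policy, so the Markov chains of different policies never have to be compared. We measure the violation on the time-averaged utilities, as the original proof does in its last step. The original statement takes positive parts before averaging, and we show that in this form it is false for every choice of the step size constants.
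\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) asks for the policy with the largest expected reward among those whose expected utilities meet given thresholds \citep{altman1999}. If the dynamics are unknown, one can look for a saddle point of the Lagrangian by running three recursions on a single stream of data: an actor improves the policy, a dual variable prices the constraints, and a critic estimates the value functions for both \citep{borkar2005}.

\citet{zeng2021} gave a finite-time analysis of such a method. The hardest part concerns the critic, whose samples come from a policy that changes at every step in response to the critic itself. They treat this feedback by going back one mixing time, freezing the policy, and comparing the true trajectory with an auxiliary Markov chain. Their full argument uses thirteen lemmas, six of which are quoted from \citet{khodadadian2021}, together with strong duality for CMDPs. The purpose of this paper is to show that a much more direct argument suffices.

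\subsection{Main Contributions}

Our main contribution is a new proof of the convergence rate (Theorem~\ref{thm:main}), which also removes the logarithmic factor. It needs two elementary lemmas, a performance difference lemma and a summation by parts, and both are proved here. The analysis of the critic uses no auxiliary trajectory, no conditioning on an earlier time, and no continuity of the stationary distribution in the policy. The analysis of the actor and dual variable uses no policy improvement lemma, strong duality, or perturbation function.

We also correct the statement. Theorem~1 of \citet{zeng2021} is printed with the average of the violations of the individual iterates, while its proof ends with a bound on the violation of the averaged utilities. We prove the second bound. We do not prove the first, because it fails already for a CMDP with one state and two actions (Proposition~\ref{prop:example}).

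\subsection{Related Works}

The closest works are \citet{zeng2021} and its multi-task extension \citep{zeng2024}. They build on the exact-gradient primal-dual analysis of \citet{ding2020}, whose measure of violation is the one used here, and on the unconstrained actor-critic analysis of \citet{khodadadian2021}. Faster rates are now known for unconstrained methods that sample from a fixed behavior policy \citep{li2025,hamza2026}. In those methods the sampling law does not depend on the iterates.

When the sampling policy does vary, the usual tools are auxiliary chains \citep{zou2019,wu2020,khodadadian2021} and Poisson equations indexed by the policy \citep{benveniste1990,nanda2025}. Both require estimates of how the chain responds to a change of policy. Our proof shares the summation by parts and the geometric series of the Poisson method, but applies them to a fixed transition matrix. It draws on two older ideas. One is to bound the error of temporal-difference learning along the observed trajectory by a telescoping quadratic potential \citep{schapire1996}. The other is to read off a stationary policy from the state-action frequencies of a history-dependent one \citep{derman1970,mannor2005}. We are not aware of an earlier use of the second idea with frequencies weighted by the critic error.

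Our treatment of the actor and dual variable assembles standard arguments. These are exponential weights at each state \citep{evendar2009}, online gradient descent \citep{zinkevich2003}, adding the regrets of two players \citep{freund1999,efroni2020}, and bounding multipliers at a Slater point \citep{nedic2009}.

Finally, it is well known that primal-dual iterates can oscillate and that their violations can cancel on average \citep{efroni2020,moskovitz2023,muller2024}. Our counterexample uses the conserved quantity behind such cycles in zero-sum games \citep{mertikopoulos2018}, and checks that the critic's noise does not destroy it.

\section{Constrained Markov Decision Processes}

Let $\Scal$ and $\Acal$ be finite sets of states and actions, $\Pcal$ a transition kernel, $\gamma\in(0,1)$ a discount factor, and $\rho$ an initial distribution. The reward $r_0$ and the utilities $r_1,\dots,r_N$ map $\Scal\times\Acal$ to $[0,1]$. For a stationary policy $\pi$ and a distribution $\zeta$ on $\Scal$, set
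\[
Q_i^\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad
V_i^\pi(\zeta)=\sum_{s,a}\zeta(s)\pi(a\mid s)Q_i^\pi(s,a).
\]
These numbers lie in $[0,H]$, where $H=1/(1-\gamma)$. We abbreviate $V_i^\pi=V_i^\pi(\rho)$ and $n=|\Scal||\Acal|$, and write $\|\cdot\|$ for the Euclidean norm. Let $\pi^\star$ maximize $V_0^\pi$ subject to $V_i^\pi\ge b_i$ for $i=1,\dots,N$, where $b_i\in[0,H]$. The Lagrangian is
\[
L(\pi,\lambda)=V_0^\pi+\sum_{i=1}^N\lambda_i(V_i^\pi-b_i).
\]

\begin{assump}[Slater's Condition]\label{as:slater}
Some policy $\pi^\circ$ and some $\xi\in(0,1]$ satisfy $V_i^{\pi^\circ}-b_i\ge\xi$ for $i=1,\dots,N$.
\end{assump}

The term $-b_i$ is missing from the printed assumption of \citet{zeng2021}, but the proof of their Lemma~1 uses the condition as stated here.

\section{Online Primal-Dual Natural Actor-Critic Algorithm}

Algorithm~\ref{alg} is the method of \citet{zeng2021}. To state it, write $x_k=(s_k,a_k)$ and $\Lambda=2H/\xi$, let $\Pi_I$ denote projection onto an interval $I$, and put
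\[
\hQ_{L,k}=\hQ_{0,k}+\sum_{i=1}^N\lambda_{i,k}\hQ_{i,k},\qquad
\hV_{i,k}=\sum_{s,a}\rho(s)\pi_k(a\mid s)\hQ_{i,k}(s,a).
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Initialize:} $\pi_0=\hpi_0$ uniform, $\hQ_{i,0}=0$, $\lambda_0=0$, $s_0\sim\rho$, $a_0\sim\hpi_0(\cdot\mid s_0)$.\;
\For{$k=0,1,\dots,K-1$}{
1) Sample: $s_{k+1}\sim\Pcal(\cdot\mid x_k)$ and $a_{k+1}\sim\hpi_k(\cdot\mid s_{k+1})$.\;
2) Critic: for $i=0,\dots,N$ and all $x\in\Scal\times\Acal$,
\[
\delta_{i,k}=r_i(x_k)+\gamma\hQ_{i,k}(x_{k+1})-\hQ_{i,k}(x_k),\quad
\hQ_{i,k+1}(x)=\hQ_{i,k}(x)+\beta\delta_{i,k}\one\{x=x_k\}.
\]
3) Actor: $\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\exp\big(\alpha\hQ_{L,k}(s,a)\big)/\widehat Z_k(s)$, where $\widehat Z_k(s)$ normalizes.\;
4) Behavior policy: $\hpi_{k+1}=\epsilon/|\Acal|+(1-\epsilon)\pi_{k+1}$.\;
5) Dual variable: $\lambda_{i,k+1}=\Pi_{[0,\Lambda]}\big(\lambda_{i,k}-\eta(\hV_{i,k}-b_i)\big)$ for $i=1,\dots,N$.\;
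}
\caption{Online Primal-Dual Natural Actor-Critic}\label{alg}
\end{algorithm}

We take $\beta,\epsilon\in(0,1]$ throughout. Step 2 is then a convex combination, and $1+\gamma H=H$, so by induction
\begin{equation}\label{eq:bounded}
0\le\hQ_{i,k}\le H,\qquad|\delta_{i,k}|\le H,\qquad 0\le\hQ_{L,k}\le G:=(1+N\Lambda)H.
\end{equation}
The iterates $\hQ_{i,k}$, $\pi_k$, $\hpi_k$, and $\lambda_k$ are measurable with respect to $\Fcal_k=\sigma(x_0,\dots,x_k)$.

\section{Main Results}

Section~\ref{sec:rate} states the theorem. Section~\ref{sec:sketch} explains the argument and reduces it to two propositions, which Section~\ref{sec:proof} combines. Sums over $k$ run from $0$ to $K-1$ unless indicated otherwise, and
\[
\Eb[X_k]=\frac1K\sum_k\E[X_k]
\]
denotes the average over both time and randomness.

\subsection{Finite-Time Convergence}\label{sec:rate}

Let $P_\pi(s,s')=\sum_a\pi(a\mid s)\Pcal(s'\mid s,a)$. We keep the ergodicity hypothesis of \citet{zeng2021}, including the positivity of $\umu$ that they record after their Assumption~2.

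\begin{assump}\label{as:erg}
There are $C_0\ge1$, $\ell\in(0,1)$, and $\umu>0$ such that every $P_\pi$ has a stationary distribution $\mu_\pi\ge\umu$ with $d_{\rm TV}(P_\pi^t(s,\cdot),\mu_\pi)\le C_0\ell^t$ for all $s\in\Scal$ and $t\ge0$.\footnote{Letting $C_0$ and $\ell$ depend on $\pi$ is no more general. The sets $\{\pi:\max_{s,s'}d_{\rm TV}(P_\pi^t(s,\cdot),P_\pi^t(s',\cdot))<1/2\}$ are open, increase with $t$, and cover the compact set of policies. Hence one $t$ works for all $\pi$, and the maximum is submultiplicative in $t$.}
\end{assump}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:slater} and~\ref{as:erg}, run Algorithm~\ref{alg} with
\begin{equation}\label{eq:steps}
\eta=\frac{\eta_0}{K^{5/6}},\qquad\alpha=\frac{\alpha_0}{K^{5/6}},\qquad\beta=\frac{\beta_0}{K^{1/2}},\qquad\epsilon=\frac{\epsilon_0}{K^{1/6}},
\end{equation}
where $\eta_0,\alpha_0,\beta_0,\epsilon_0>0$ are arbitrary and $K$ is large enough that $\beta,\epsilon\le1$. Then the averages $\bV_i=\frac1K\sum_kV_i^{\pi_k}$ satisfy
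\[
\E\big[V_0^{\pi^\star}-\bV_0\big]\le\Ocal\Big(\frac{N^2}{K^{1/6}}\Big),\qquad
\E\Big[\sum_{i=1}^N\big[b_i-\bV_i\big]_+\Big]\le\Ocal\Big(\frac{N^2}{K^{1/6}}\Big).
\]
The hidden constants depend only on $|\Scal|,|\Acal|,\gamma,\xi,C_0,\ell,\umu$ and $\eta_0,\alpha_0,\beta_0,\epsilon_0$.
\end{thm}

The numbers $\bV_i$ are the values obtained by drawing one of $\pi_0,\dots,\pi_{K-1}$ uniformly and following it. This mixture is therefore $\delta$-optimal and $\delta$-feasible in expectation after $\Ocal(\delta^{-6})$ samples.

\subsection{Technical Challenges \& Solution Sketch}\label{sec:sketch}

\noindent\textbf{Technical Challenges.} The problem is not convex in the policy, and the samples do not form a time-homogeneous Markov chain. We separate these issues as \citet{zeng2021} do, by first bounding the performance in terms of the critic error and then bounding that error. The simplification lies in the proofs of the two parts, given in full in Appendices~\ref{app:actor} and~\ref{app:critic}.

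\medskip
\noindent\textbf{Convergence of Actor and Dual.} The actor and the dual variable are both no-regret learners. Adding their regret bounds gives one inequality that holds for every comparison policy. Comparing with $\pi^\star$ bounds the optimality gap. Comparing with $\pi^\circ$, and then with the iterates themselves, bounds the violation.

\begin{prop}\label{prop:actor}
Let Assumption~\ref{as:slater} hold. Define $e_k=\sum_{i=0}^N\|\hQ_{i,k}-Q_i^{\pi_k}\|_\infty$ and
\[
R=\frac{H\log|\Acal|}{\alpha K}+\frac{\alpha HG^2}{8}+\frac{N\Lambda^2}{2\eta K}+\frac{\eta NH^2}{2}+\frac{3H\Lambda}{K}\sum_ke_k.
\]
On every sample path, $V_0^{\pi^\star}-\bV_0\le R$ and $\sum_{i=1}^N[b_i-\bV_i]_+\le2R/\Lambda$.
\end{prop}

\noindent\textbf{Convergence of Critic.} The error $z_{i,k}=\hQ_{i,k}-Q_i^{\hpi_k}$ changes slowly. In a time average weighted by $z_{i,k}(y)^2$, for a fixed pair $y$, we may therefore replace $x_{k+1}$ by $x_k$ at little cost. We use this twice. First, it shows that the error at the visited pairs is small, with no ergodicity assumption. Second, it shows that the weighted visit frequencies are almost stationary for the policy they define. Ergodicity of that one policy forces a definite share of the weight onto $y$, so the error at the visited pairs controls the error everywhere.

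\begin{prop}\label{prop:critic}
Let Assumption~\ref{as:erg} hold and fix $i$. Run steps 1 and 2 of Algorithm~\ref{alg} with any $\Fcal_k$-measurable policies $\hpi_k$ that satisfy $\hpi_k(a\mid s)\ge\kappa$ and $\|Q_i^{\hpi_{k+1}}-Q_i^{\hpi_k}\|\le\Delta$ for constants $\kappa,\Delta>0$. Then
\[
\Eb\big[\|z_{i,k}\|^2\big]\le\frac{(3H+2M)nD}{\kappa\umu}+\Big(\frac{H\Delta}{\kappa\umu\beta}\Big)^2,
\quad\text{where}\quad D=H^2\Big(\frac1{\beta K}+4\beta\Big),\quad M=\frac{2C_0}{1-\ell}.
\]
\end{prop}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need the performance difference identity of \citet{kakade2002} and one consequence of it.

\begin{lem}\label{lem:pd}
Let $\pi,\pi'$ be policies, $\zeta$ a distribution on $\Scal$, and $d_\zeta^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\zeta P_\pi^t$. Then
\begin{equation}\label{eq:pd}
V_i^\pi(\zeta)-V_i^{\pi'}(\zeta)=H\sum_sd_\zeta^\pi(s)\sum_a(\pi-\pi')(a\mid s)\,Q_i^{\pi'}(s,a).
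\end{equation}
If $\pi'\ge(1-c)\pi$ entrywise for some $c\ge0$, then $\|Q_i^\pi-Q_i^{\pi'}\|_\infty\le H^2c$.
\end{lem}

By \eqref{eq:bounded}, $\pi_{k+1}\ge\exp(-\alpha G)\pi_k$, and hence $\hpi_{k+1}\ge(1-\alpha G)\hpi_k$. Lemma~\ref{lem:pd} shows that Proposition~\ref{prop:critic} applies with $\kappa=\epsilon/|\Acal|$ and $\Delta=\sqrt nH^2G\alpha=\Ocal(N\alpha)$. Since $\hpi_k\ge(1-\epsilon)\pi_k$, the lemma also gives $\|\hQ_{i,k}-Q_i^{\pi_k}\|_\infty\le\|z_{i,k}\|+H^2\epsilon$. Using $\Eb[\|z_{i,k}\|]\le\Eb[\|z_{i,k}\|^2]^{1/2}$, we obtain
\[
\E[R]=\Ocal\Big(\frac1{\alpha K}+N^2\alpha+\frac N{\eta K}+N\eta+N\epsilon+\frac N{\sqrt{\epsilon\beta K}}+N\sqrt{\frac\beta\epsilon}+\frac{N^2\alpha}{\epsilon\beta}\Big).
\]
Under \eqref{eq:steps} each term is $\Ocal(N^2K^{-1/6})$, and Proposition~\ref{prop:actor} gives both claims.\qed

\section{An Example with Persistent Violations}

The second bound in Theorem~1 of \citet{zeng2021} is printed for $\sum_i\Eb\big[[b_i-V_i^{\pi_k}]_+\big]$. The proof of their Proposition~1 sums over $k$ with a fixed comparison multiplier, and afterwards chooses that multiplier by the sign of $b_i-V_i^{\pi_k}$, which depends on $k$. Choosing it by the sign of $b_i-\bV_i$ is legitimate. It leads to the last display of that proof, whose left side is the violation in our Theorem~\ref{thm:main}. The next result, proved in Appendix~\ref{app:example}, shows that the printed form cannot be recovered.

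\begin{prop}\label{prop:example}
Consider the CMDP with one state, $\Acal=\{0,1\}$, $\gamma=1/2$, $N=1$, $r_0(a)=1-a$, $r_1(a)=a$, and $b_1=1$. It satisfies Assumptions~\ref{as:slater} and~\ref{as:erg} with $\xi=\umu=1$. For all $\eta_0,\alpha_0,\beta_0,\epsilon_0>0$, Algorithm~\ref{alg} with step sizes \eqref{eq:steps} has
\[
\liminf_{K\to\infty}\ \frac1K\sum_k\E\big[[b_1-V_1^{\pi_k}]_+\big]>0.
\]
\end{prop}

\section{Conclusion \& Future Work}

The $K^{-1/6}$ rate of the online primal-dual natural actor-critic algorithm follows from two regret bounds and a summation by parts, once ergodicity is applied to the policy defined by error-weighted visits. Proposition~\ref{prop:critic} does not depend on how the behavior policies are produced. It may therefore be useful for regularized variants of the algorithm, where one can hope to control the violations of individual iterates.

\appendix

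\section{Proof of Main Results}

\subsection{Proof of Proposition~\ref{prop:actor}}\label{app:actor}

Fix a sample path.

\medskip
\noindent\textbf{Regret of the actor.} Hoeffding's lemma states that $\log\E\exp(\alpha Y)\le\alpha\E Y+\alpha^2G^2/8$ for any random variable $Y$ with values in $[0,G]$ \citep{hoeffding1963}. Applying it to $\log\widehat Z_k(s)$ and unrolling step 3 gives, for all $s$ and $a$,
\[
\log|\Acal|\ge\log\frac{\pi_K(a\mid s)}{\pi_0(a\mid s)}
\ge\alpha\sum_k\Big(\hQ_{L,k}(s,a)-\sum_{a'}\pi_k(a'\mid s)\hQ_{L,k}(s,a')\Big)-\frac{K\alpha^2G^2}8.
\]
Given any policy $\pi$, average this over $(s,a)$ with weights $d_\rho^\pi(s)\pi(a\mid s)$. The table $\hQ_{L,k}$ differs from $Q_0^{\pi_k}+\sum_{i\ge1}\lambda_{i,k}Q_i^{\pi_k}$ by at most $\Lambda e_k$ in each entry, so \eqref{eq:pd} yields
\begin{equation}\label{eq:primal}
\frac1K\sum_k\big(L(\pi,\lambda_k)-L(\pi_k,\lambda_k)\big)\le\frac{H\log|\Acal|}{\alpha K}+\frac{\alpha HG^2}8+\frac{2H\Lambda}K\sum_ke_k.
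\end{equation}

\noindent\textbf{Regret of the dual variable.} Let $\lambda\in[0,\Lambda]^N$. Since projection is nonexpansive and $|\hV_{i,k}-b_i|\le H$,
\[
\|\lambda_{k+1}-\lambda\|^2\le\|\lambda_k-\lambda\|^2-2\eta\sum_{i=1}^N(\lambda_{i,k}-\lambda_i)(\hV_{i,k}-b_i)+\eta^2NH^2.
\]
Summing over $k$ and using $\sum_i|\hV_{i,k}-V_i^{\pi_k}|\le e_k$, we get
\begin{equation}\label{eq:dual}
\frac1K\sum_k\big(L(\pi_k,\lambda_k)-L(\pi_k,\lambda)\big)\le\frac{N\Lambda^2}{2\eta K}+\frac{\eta NH^2}2+\frac\Lambda K\sum_ke_k.
\end{equation}

\noindent\textbf{Optimality gap and constraint violation.} Let $v=\sum_{i=1}^N[b_i-\bV_i]_+$ and $\bar\lambda=\frac1K\sum_k\lambda_k$. Add \eqref{eq:primal} and \eqref{eq:dual}, taking the $i$th entry of $\lambda$ to be $\Lambda\one\{b_i>\bV_i\}$. This gives
\begin{equation}\label{eq:master}
L(\pi,\bar\lambda)\le\bV_0-\Lambda v+R\qquad\text{for every policy }\pi.
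\end{equation}
Since $L(\pi^\star,\bar\lambda)\ge V_0^{\pi^\star}$, the first claim follows. For the second we may assume $\Lambda v>R$. Then \eqref{eq:master} with $\pi=\pi^\circ$ gives $\xi\sum_i\bar\lambda_i\le H$, so every $\bar\lambda_i$ is at most $\Lambda/2$. Averaging \eqref{eq:master} over $\pi=\pi_0,\dots,\pi_{K-1}$ now gives
\[
\bV_0-\frac\Lambda2v\le\bV_0+\sum_{i=1}^N\bar\lambda_i(\bV_i-b_i)\le\bV_0-\Lambda v+R,
\]
that is, $v\le2R/\Lambda$.\qed

\subsection{Proof of Proposition~\ref{prop:critic}}\label{app:critic}

Drop the index $i$ and define
\[
Z=\Eb\big[\|z_k\|^2\big],\qquad U=\Eb\big[z_k(x_{k+1})^2\big].
\]
We have $\|z_k\|_\infty\le H$, so $Z\le nH^2$, and also $\kappa\umu\le1/n$. The claim is therefore trivial if $\Delta>\beta H$. Assume $\Delta\le\beta H$, so that $\|z_{k+1}-z_k\|\le2\beta H$ by \eqref{eq:bounded}. Summation by parts then gives the following.

\begin{lem}\label{lem:shift}
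If $\|z_k\|_\infty\le H$ and $\|z_{k+1}-z_k\|\le2\beta H$ for all $k$, then for every $y\in\Scal\times\Acal$ and $f:\Scal\times\Acal\to\mathbb R$,
\[
\Big|\Eb\big[z_k(y)^2\big(f(x_{k+1})-f(x_k)\big)\big]\Big|\le D\,(\max f-\min f).
\]
\end{lem}

\noindent\textbf{Error at the visited pairs.} Expanding the square,
\begin{equation}\label{eq:square}
\|z_{k+1}\|^2-\|z_k\|^2\le2\beta\delta_kz_k(x_k)+2\Delta\|z_k\|+4\beta^2H^2.
\end{equation}
The action $a_{k+1}$ is drawn from $\hpi_k$, so the Bellman equation for $Q^{\hpi_k}$ gives
\[
\E[\delta_k\mid\Fcal_k]=\E[\gamma z_k(x_{k+1})-z_k(x_k)\mid\Fcal_k].
\]
Lemma~\ref{lem:shift} with $f(x)=\one\{x=y\}$, summed over $y$, gives $\Eb[z_k(x_k)^2]\ge U-nD$. Together with $2ab\le a^2+b^2$, these imply
\[
2\,\Eb[\delta_kz_k(x_k)]\le\gamma U-(2-\gamma)\,\Eb[z_k(x_k)^2]\le-\frac{2U}H+2nD.
\]
Apply $\Eb$ to \eqref{eq:square}. The left side telescopes and is at least $-nH^2/K$. Dividing by $2\beta$, we find
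\begin{equation}\label{eq:U}
\frac UH\le\frac{nH^2}{2\beta K}+2\beta H^2+nD+\frac\Delta\beta\sqrt Z\le\frac32nD+\frac\Delta\beta\sqrt Z.
\end{equation}

\noindent\textbf{Error at all pairs.} Fix $y=(s^\circ,a^\circ)$ and define the weighted frequencies
\[
\nu(s,a)=\Eb\big[z_k(y)^2\one\{x_k=(s,a)\}\big],\qquad\nu(s)=\sum_a\nu(s,a).
\]
Choose a policy $\pi$ with $\nu(s,a)=\nu(s)\pi(a\mid s)$. This policy depends on neither $k$ nor the sample path. View $\nu$ as a row vector on $\Scal$, with total mass $\Eb[z_k(y)^2]$. Since $z_k$ is $\Fcal_k$-measurable,
\begin{equation}\label{eq:nuP}
(\nu P_\pi)(s')=\sum_{s,a}\nu(s,a)\Pcal(s'\mid s,a)=\Eb\big[z_k(y)^2\one\{s_{k+1}=s'\}\big].
\end{equation}
Hence Lemma~\ref{lem:shift} with $f(s,a)=P_\pi^t(s,s^\circ)$ and Assumption~\ref{as:erg} give
\[
\big|(\nu P_\pi^{t+1})(s^\circ)-(\nu P_\pi^t)(s^\circ)\big|\le2C_0\ell^tD.
\]
Sum over $t\ge1$. As $\nu P_\pi^t\to\Eb[z_k(y)^2]\,\mu_\pi$, we obtain
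\[
\umu\,\Eb[z_k(y)^2]\le(\nu P_\pi)(s^\circ)+MD\le\frac1\kappa\,\Eb\big[z_k(y)^2\one\{x_{k+1}=y\}\big]+MD,
\]
where the second inequality uses \eqref{eq:nuP} and $\hpi_k(a^\circ\mid s^\circ)\ge\kappa$. Summing over $y$ and using $\kappa\le1$ gives $\kappa\umu Z\le U+nMD$.

Finally, insert \eqref{eq:U}:
\[
\kappa\umu Z\le\Big(\frac{3H}2+M\Big)nD+\frac{H\Delta}\beta\sqrt Z
\le\Big(\frac{3H}2+M\Big)nD+\frac{\kappa\umu Z}2+\frac{H^2\Delta^2}{2\kappa\umu\beta^2}.
\]
Rearranging proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

This argument is not needed for Theorem~\ref{thm:main}. All constants in it are independent of $K$.

The policy that always plays $1$ has $V_1=2=b_1+1$, so both assumptions hold and $\Lambda=4$. Put
\[
\theta_k=\log\frac{\pi_k(1)}{\pi_k(0)},\quad u_k=2\pi_k(1)-1=\tanh\frac{\theta_k}2,\quad q_k=\lambda_k-1,\quad w_k=\|z_{0,k}\|+\|z_{1,k}\|.
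\]
The optimality gap of $\pi_k$ is $u_k$ and its violation is $[-u_k]_+=(|u_k|-u_k)/2$. Theorem~\ref{thm:main} gives $\Eb[u_k]\le o(1)$, so it suffices to show that $\liminf\Eb[|u_k|]>0$.

Here $Q_1^{\hpi_k}(a)=a+\hpi_k(1)$ and $Q_0^{\hpi_k}=2-Q_1^{\hpi_k}$. With $c=(1-\epsilon/2)\eta_0/\alpha_0$, which lies between two positive constants, steps 3 and 5 become
\begin{equation}\label{eq:dyn}
\theta_{k+1}=\theta_k+\alpha q_k+\Ocal(\alpha w_k),\qquad
q_{k+1}=\Pi_{[-1,3]}\big(q_k-\alpha cu_k+\Ocal(\alpha w_k)\big).
\end{equation}
The sequences $u_k$, $q_k$, and $w_k$ are uniformly bounded.

\medskip
\noindent\textbf{The iterates stay away from the saddle point.} Consider
\[
\Phi_k=2c\log\cosh(\theta_k/2)+q_k^2/2=-c\log(1-u_k^2)+q_k^2/2,\qquad\Phi_0=1/2.
\]
As a function of $(\theta,q)$, this has gradient $(cu,q)$ and bounded Hessian. The terms $\pm\alpha cu_kq_k$ cancel, so the step \eqref{eq:dyn} without projection changes it by $\Ocal(\alpha w_k+\alpha^2)$. If the projection acts, it lowers the value but leaves it at least $1/2$, because then $|q_{k+1}|\ge1$. In either case,
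\begin{equation}\label{eq:energy}
|\Phi_{k+1}-1/2|\le|\Phi_k-1/2|+\Ocal(\alpha w_k+\alpha^2).
\end{equation}
Let $T$ be the first $k<K$ with $|\Phi_k-1/2|>1/4$, and let $T=K$ if there is none. For $k\le T$ we have $|\theta_k|=\Ocal(1)$, so $\hpi_k\ge\kappa$ for a constant $\kappa>0$. Apply Proposition~\ref{prop:critic}, with this $\kappa$ and $\Delta=\Ocal(\alpha)$, to the run with behavior policies $\hpi_{\min(k,T)}$. That run agrees with the actual one up to time $T$, and its mean squared error is $\Ocal(K^{-1/2})$. Hence $\E\sum_{k<T}w_k=\Ocal(K^{3/4})$, and \eqref{eq:energy} gives
\[
\Pr(T<K)\le4\,\E|\Phi_T-1/2|=\Ocal(\alpha K^{3/4}+\alpha^2K)=\Ocal(K^{-1/12}).
\]
In particular $\Eb[w_k]\to0$. For $k<T$ we have $\Phi_k\ge1/4$, which bounds $|u_k|+q_k^2$ below by a positive constant. Therefore
\begin{equation}\label{eq:away}
\liminf_{K\to\infty}\big(\Eb[|u_k|]+\Eb[q_k^2]\big)>0.
\end{equation}

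\noindent\textbf{The policy oscillates.} By \eqref{eq:dyn}, $u_{k+1}-u_k=\frac\alpha2(1-u_k^2)q_k+\Ocal(\alpha w_k+\alpha^2)$ and $q_{k+1}-q_k=\Ocal(\alpha|u_k|+\alpha w_k)$. Thus
\[
u_{k+1}q_{k+1}-u_kq_k=\frac\alpha2q_k^2+\Ocal\big(\alpha|u_k|+\alpha w_k+\alpha^2\big).
\]
Apply $\Eb$ and divide by $\alpha$. The left side telescopes to $\Ocal(1/(\alpha K))=o(1)$, so $\Eb[q_k^2]\le\Ocal(\Eb[|u_k|])+o(1)$. With \eqref{eq:away}, this gives $\liminf\Eb[|u_k|]>0$.\qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:pd}}

Write $V_i^{\pi'}(s)$ for the value started at $s$. Telescoping along a trajectory of $\pi$ with $s_0\sim\zeta$,
\[
V_i^\pi(\zeta)-V_i^{\pi'}(\zeta)=\E_\pi\sum_{t\ge0}\gamma^t\big(r_i(s_t,a_t)+\gamma V_i^{\pi'}(s_{t+1})-V_i^{\pi'}(s_t)\big).
\]
Given $s_t=s$, the term in parentheses has mean $g(s)=\sum_a(\pi-\pi')(a\mid s)Q_i^{\pi'}(s,a)$. This proves \eqref{eq:pd}.

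Now suppose $\pi-\pi'\le c\pi$. Then $g(s)\le cH$, and also $-g(s)=\sum_a(\pi-\pi')(a\mid s)(H-Q_i^{\pi'}(s,a))\le cH$. So both sides of \eqref{eq:pd} are at most $H^2c$ in absolute value. For $\zeta=\Pcal(\cdot\mid s,a)$, the left side multiplied by $\gamma$ equals $Q_i^\pi(s,a)-Q_i^{\pi'}(s,a)$.\qed

\subsection{Proof of Lemma~\ref{lem:shift}}

After shifting and scaling, we may assume $0\le f\le1$. The numbers $c_k=z_k(y)^2$ lie in $[0,H^2]$ and satisfy $|c_{k+1}-c_k|\le4\beta H^2$. Hence
\[
\sum_kc_k\big(f(x_{k+1})-f(x_k)\big)=c_Kf(x_K)-c_0f(x_0)-\sum_k(c_{k+1}-c_k)f(x_{k+1})
\]
is at most $H^2+4\beta H^2K\le KD$ in absolute value. Divide by $K$ and take expectations.\qed

\end{document}
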